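\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\avg}{avg}

\begin{document}

\title[Markov Equivalence Classes on Triangle-Free Skeleta]
{Markov Equivalence Classes on Triangle-Free Skeleta:
Polar Degrees, Log-Concavity and Concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
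Observational data identify a DAG model only up to its Markov equivalence class (MEC).
Radhakrishnan, Solus and Uhler enumerated the MECs on several families of trees, and gave computational evidence that triangle-free skeleta behave similarly.
We show that on every triangle-free skeleton the number of MECs is the degree of the gradient map of $\log\big(\prod_{uv\in E}(x_u-x_v)^2/\prod_{v\in V}x_v\big)$.
Moving variables from the denominator to the numerator counts the MECs under single-node interventions.
The Hodge index theorem then implies that the expected number of classes after $k$ independent random single-node interventions is log-concave in $k$.
We use this to prove that a triangle-free skeleton on $p$ nodes, with arbitrary degrees, determines the size of almost all of its MECs up to a factor $e^{o(p)}$, and that the number of undirected edges in a uniformly random MEC on it has variance at most $8p$.
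Log-concavity and both concentration results fail for some chordal graphs of treewidth three.
\end{abstract}

\maketitle
\thispagestyle{empty}

\section{Introduction}
\label{sec: introduction}

A directed acyclic graph (DAG) specifies a statistical model in which each variable is independent of its nondescendants given its parents.
DAGs that specify the same model form a \emph{Markov equivalence class} (MEC).
By a theorem of Verma and Pearl \cite{VP90}, two DAGs lie in one MEC exactly when they share their underlying undirected graph, or \emph{skeleton}, and their \emph{immoralities}, the induced subgraphs $u\to v\leftarrow w$.
An edge is \emph{undirected} in a MEC if its orientation varies over the class, and the connected components formed by these edges are the \emph{chain components} \cite{AMP97}.
The number of MECs measures how many causal structures can be told apart without experiments.
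The size of a MEC measures the ambiguity that remains.

These quantities have been studied from three points of view.
The first considers all DAGs on $p$ nodes \cite{GP01,SS22}.
The second considers random DAGs or MECs in which the skeleton is also random \cite{ES26,HJY13,JES25,KSSU19}.
The third, due to Radhakrishnan, Solus and Uhler \cite{RSU17,RSU18}, fixes a skeleton $G=(V,E)$ on $p$ nodes and asks for the number $M(G)$ of MECs on $G$ and the distribution of their sizes.
In \cite{RSU18} these are computed for paths, cycles, stars and related graphs, and tight bounds are proved for trees.
For triangle-free graphs on at most twelve nodes, the data in \cite{RSU18} suggest that the number and size of MECs are governed by simple features of the skeleton.
Sharma \cite{S24} later gave an efficient algorithm for $M(G)$ when the treewidth and degree are bounded.
We know of no earlier theorem on the fluctuations of class size that holds for all triangle-free skeleta.
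The obstacles are that acyclicity is a global constraint, and that counting each class once reweights the DAGs by exponentially varying factors.

In this paper we approach the problem through algebraic geometry.
We prove that if $G$ is triangle-free and $b\in\CC^V$ is generic, then the equations
\begin{equation}
\label{eqn: intro}
\sum_{u\sim v}\frac{2}{x_v-x_u}-\frac1{x_v}=b_v\qquad(v\in V)
\end{equation}
have exactly $M(G)$ complex solutions.
That is, $M(G)$ is the \emph{polar degree} (the degree of the logarithmic gradient map) of the rational function
$$
\frac{\prod_{uv\in E}(x_u-x_v)^2}{\prod_{v\in V}x_v}.
$$
Changing $-1/x_v$ to $+1/x_v$ corresponds to intervening on the node $v$.
Hence the numbers of interventional MECs are intersection numbers on a single irreducible variety, and they obey the Hodge index inequalities.

This has three consequences, valid for every triangle-free skeleton.
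First, independent random single-node interventions have diminishing returns: the expected number of classes after $k$ of them is log-concave in $k$.
Second, the number of undirected edges in a uniformly random MEC has variance at most $8p$, which is the best possible order.
Third, all but a fraction $o(1)$ of the MECs have the same size up to a factor $e^{o(p)}$, uniformly in the skeleton.
When the degrees are bounded and there are no isolated nodes, this common size is exponential in $p$, so almost all classes share one exponent.

Several ingredients come from other subjects.
Equations such as \eqref{eqn: intro} describe the critical points of a product of powers of linear forms, and are familiar from the Bethe ansatz.
For positive or generic exponents these points were counted by Varchenko \cite{V95} and by Orlik and Terao \cite{OT95}; here that count is the number of DAGs on $G$.
It is known that the count can change at special, or \emph{resonant}, exponents \cite{CDFV11,FP07}.
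What is new is that one particular resonance performs exactly the passage from DAGs to MECs.
Deriving log-concavity from a polar map is the method of Huh \cite{H12}, and we use the intersection theory of Kaveh and Khovanskii \cite{KK10}.
Reading Hodge inequalities as correlation bounds follows \cite{AOV21,BH20}.
Guo and Mousa \cite{GM26} recently proved variance inequalities of this flavor for no-broken-circuit bases, which allow one to approximately count the DAGs on a skeleton.

The paper is organized as follows.
Section~\ref{sec: first counts} describes the MECs on a triangle-free skeleton and bounds their chain components.
Section~\ref{sec: degree} proves the degree formula, and Section~\ref{sec: hodge} derives log-concavity from it.
Section~\ref{sec: fluctuations} contains the two concentration theorems.
In Section~\ref{sec: beyond} we construct chordal graphs of treewidth three on which log-concavity and concentration both fail.

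\section{Some First Counts}
\label{sec: first counts}

Until Section~\ref{sec: beyond}, $G=(V,E)$ is a triangle-free graph with $V=[p]$.
For $U\subseteq V$, let $e(U)$ be the number of edges inside $U$, and let $\partial U$ be the set of nodes outside $U$ with a neighbor in $U$.

For $B\subseteq V$, two DAGs on $G$ lie in the same \emph{$B$-class} if they have the same immoralities and agree on every edge with an end in $B$.
These are the interventional MECs for observational data together with an intervention on each single node of $B$ \cite{HB12}.
Let $M_B(G)$ be their number.
Thus $M_\emptyset(G)=M(G)$, and $M_V(G)$ is the number $a(G)$ of DAGs on $G$.
We write $M_B(G-U)$ for $M_{B\setminus U}(G-U)$.
The graph with no nodes has one class.

\subsection{Source trees}
\label{subsec: source trees}

Fix $B$ and a DAG $\cG$ on $G$.
The \emph{source tree} of a source $s\notin B$ consists of the nodes reachable from $s$ by a directed path on which every node after $s$ lies outside $B$ and has exactly one parent.
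It induces a tree, and no arrow enters it.
Distinct source trees are disjoint, and therefore nonadjacent.
To \emph{root} a source tree at one of its nodes is to direct its edges away from that node.
The next lemma is a special case of the theory of essential graphs \cite{AMP97,HB12}; compare \cite[Lemma 3.2]{RSU18}.

\begin{lemma}
\label{lem: source trees}
The $B$-class of $\cG$ consists of the DAGs obtained by rooting each source tree at an arbitrary node.
All of them have the same source trees.
\end{lemma}

\begin{proof}
Changing a root preserves acyclicity, the immoralities, the edges at $B$ and the source trees.
Conversely, let $\cG'$ be in the class of $\cG$.
Any two parents of a node form an immorality.
So a node whose parents differ in $\cG$ and $\cG'$ lies outside $B$ and has at most one parent in each.
If $u\to v$ is reversed in $\cG'$, then the arrow into $u$, if there is one, is reversed too.
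Continuing back to a source shows that $uv$ lies in a source tree.
Finally, $\cG'$ gives each node of that tree at most one parent, so it roots the tree somewhere.
\end{proof}

Thus the chain components with more than one node are source trees, and a class $\cC$ has size $|\cC|=\prod_\tau|\tau|$, the product being over its source trees.
Let $e_\tau(S)$ be the number of edges of $\tau$ with an end in $S$.
Two rootings of $\tau$ agree on these edges exactly when none of them separates the two roots.
Hence
\begin{equation}
\label{eqn: splitting}
M_{B\cup S}(G)=\sum_{B\text{-classes}}\ \prod_\tau\big(1+e_\tau(S)\big).
\end{equation}

\begin{lemma}
\label{lem: restriction}
Let $U\subseteq V\setminus B$ induce a forest.
The number of $B$-classes in which the components of $U$ lie in distinct source trees is $M_{B\cup\partial U}(G-U)$.
\end{lemma}

\begin{proof}
Root each component of $U$, and direct all edges between $U$ and $\partial U$ out of $U$.
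The classes in question are those with a member extending this orientation.
The extensions correspond to the DAGs on $G-U$.
In an extension, the immoralities meeting $U$ have their heads in $\partial U$, and they record exactly the parents of every node of $\partial U$.
So two extensions are in one $B$-class if and only if their restrictions are in one $(B\cup\partial U)$-class.
\end{proof}

Call $N\subseteq V$ \emph{matched} if it induces a disjoint union of edges; the empty set is allowed.
Expanding the products in \eqref{eqn: splitting} for $S=V$ amounts to choosing at most one edge from each source tree.
Lemma~\ref{lem: restriction} then gives, for every $B$,
\begin{equation}
\label{eqn: recursion}
a(G)=\sum_{N\subseteq V\setminus B\text{ matched}}M_{B\cup\partial N}(G-N).
\end{equation}

\subsection{Chain components of a random MEC}
\label{subsec: chain components}

Now let $B=\emptyset$, and let $\PP$ and $\EE$ refer to a uniformly random MEC on $G$.
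Let $\tau(v)$ be the chain component of $v$, possibly $\{v\}$, and let $\delta_v$ be the number of undirected edges at $v$.
The following estimates are needed only in Section~\ref{sec: fluctuations}.

\begin{lemma}
\label{lem: mean component}
Every node $v$ satisfies $\EE|\tau(v)|\leq9$.
\end{lemma}

\begin{proof}
Suppose that $v$ lies in a source tree $\tau$, and root $\tau$ at $v$.
For $u\in\tau$ let $k(u)$ be the number of children of $u$ in $\tau$.
Call $w$ a \emph{bud} of $u$ if $w$ has exactly two parents, namely $u$ and a node $w'$ of another source tree, and $w$ is not the only parent of any node.
Let $k'(u)$ be the number of buds of $u$.
Put
$$
\beta=\sum_{u\in\tau}\binom{k(u)}2,\qquad
\beta'=\sum_{u\in\tau}\binom{k'(u)}2,\qquad
\ell=\#\{u\in\tau:k(u)=0\}\leq1+\beta.
$$
If $v$ lies in no source tree, set all three equal to zero.

We claim that $\EE\beta\leq1$ and $\EE\beta'\leq1$.
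Take a class, a node $u\in\tau$, and a pair $w_1,w_2$ counted by $\beta$ or by $\beta'$.
Root $\tau$ at $u$ and reverse $u\to w_1$ and $u\to w_2$.
In the first case $w_1,w_2$ become sources.
In the second they become leaves of other source trees.
Either way the result is a DAG.
Its class determines $u,w_1,w_2$: following parents from $v$, the first node with two parents is $u$, and the nodes passed lie in no source tree, so their parents depend only on the class.
In the second case the class also determines $w_i'$, as the only neighbor of $w_i$ in its source tree.
So the original immoralities can be recovered.
Both constructions are therefore injective, which proves the claim.

Call $w\in\tau\setminus\{v\}$ \emph{plain} if $k(w)=1$ and its parent $u$ has $k(u)=1$.
Reversing the arrow from a plain node $w$ to its child in $\tau$ makes $w$ a bud of $u$, and now $k(u)=0$.
The new class and $w$ determine the old class.
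Since $k'\leq1+\binom{k'}2$, the expected number of plain nodes is at most $\EE(\ell+\beta')\leq3$.
Every other node of $\tau\setminus\{v\}$ has $k=0$, or has $k\geq2$, or has a parent with $k\geq2$.
There are at most $\ell+\beta+2\beta$ of these.
Hence $\EE|\tau(v)|\leq1+3+5$.
\end{proof}

\begin{lemma}
\label{lem: estimates}
Let $v\in V$ and $D\geq1$.
\begin{enumerate}[(a)]
\item $\PP(\delta_v=k)\leq2^{1-k}$ for all $k\geq1$.
\item If $\deg v\leq D$, then $M(G)\leq C_D\,M(G-v)$, where $C_D$ depends only on $D$.
\item If $v$ has $r\geq2$ neighbors of degree at most $D$, then $v$ lies in a source tree with probability at most $4^D/\binom r2$.
\item The number $H_D$ of nodes of degree greater than $D$ that lie in source trees satisfies $\EE H_D\leq6p/\log(D+1)+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Given a class with $\delta_v=k$, make $v$ a root and reverse any set of undirected edges at $v$ of size other than one.
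This only adds immoralities with head $v$.
So distinct choices of class and set give distinct classes, and there are $2^k-k\geq2^{k-1}$ sets.

(b) The MEC of a DAG is determined by its arrows at $v$ and the $\partial\{v\}$-class of its restriction to $G-v$.
So $M(G)\leq2^DM_{\partial\{v\}}(G-v)$.
By \eqref{eqn: splitting}, the ratio $M_{\partial\{v\}}(G-v)/M(G-v)$ is at most the mean of $\prod_{w\sim v}(1+\delta_w)$ over the MECs on $G-v$.
This is bounded by (a) and H\"older's inequality.

(c) Take a member of the class in which $v$ is a source.
Choose a set $U$ of two such neighbors and turn them into sources.
The parents of $v$ are now exactly $U$, so the new MEC determines $U$.
As in Lemma~\ref{lem: restriction}, it also determines the $\partial U$-class of the restriction to $G-U$.
Together with the old arrows at $U$, for which there are at most $4^D$ choices, this determines the old MEC.

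(d) Inserting $w$ into a topological order shows that $a(G)\geq(\deg w+1)\,a(G-w)$.
Suppose that $H_D\geq h$, and let $U$ be the union of the source trees.
Since $U$ induces a forest, it contains an independent set of at least $h/2$ nodes of degree greater than $D$.
Hence $a(G-U)\leq(D+1)^{-h/2}a(G)$.
By Lemma~\ref{lem: restriction}, at most $a(G-U)$ classes have this $U$.
There are at most $2^p$ sets $U$, and $a(G)\leq2^pM(G)$ because every class has size at most $2^p$.
So $\PP(H_D\geq h)\leq4^p(D+1)^{-h/2}$, which is at most $e^{-p}$ for $h=6p/\log(D+1)$.
\end{proof}

\section{The Number of MECs as a Polar Degree}
\label{sec: degree}

Let $\Omega_G\subseteq\CC^V$ be the set where $x_v\neq0$ for all $v\in V$ and $x_u\neq x_v$ for all $uv\in E$.
For $c,b\in\CC^V$ we study the solutions in $\Omega_G$ of
\begin{equation}
\label{eqn: system}
\psi_v(x)+\frac{c_v}{x_v}=b_v\quad(v\in V),
\qquad\text{where}\quad
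\psi_v(x)=\sum_{u\sim v}\frac2{x_v-x_u}.
\end{equation}
A solution is \emph{nondegenerate} if the Jacobian is invertible there, and \emph{generic} means outside a proper algebraic subset.
We first count the solutions for generic parameters.
We then specialize the parameters, and find that the solutions leaving $\Omega_G$ reproduce the recursion \eqref{eqn: recursion}.

\subsection{Generic solutions and their limits}

The first lemma follows Varchenko's argument \cite{V95}.

\begin{lemma}
\label{lem: generic}
For generic $(c,b)$, the system \eqref{eqn: system} has $a(G)$ solutions.
\end{lemma}

\begin{proof}
The positive orthant is Zariski dense, so we may take all $c_v,b_v>0$.
Multiply the imaginary part of equation $v$ by $\operatorname{Im}x_v$ and sum.
This gives
$$
2\sum_{uv\in E}\frac{(\operatorname{Im}(x_u-x_v))^2}{|x_u-x_v|^2}
+\sum_{v\in V}c_v\frac{(\operatorname{Im}x_v)^2}{|x_v|^2}=0,
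$$
so $x$ is real.
If the smallest coordinate $x_v$ were negative, the left side of equation $v$ would be negative.
So $x$ is positive.
The hyperplanes $x_u=x_v$, $uv\in E$, cut the positive orthant into one convex chamber for each DAG on $G$.
On each chamber the function
$2\sum_{uv\in E}\log|x_u-x_v|+\sum_v(c_v\log x_v-b_vx_v)$
is strictly concave, and tends to $-\infty$ at the boundary and at infinity.
Its unique critical point is the unique solution in that chamber.
\end{proof}

\begin{lemma}
\label{lem: limits}
Consider a sequence of solutions of \eqref{eqn: system} whose parameters converge to $(c,b)$, and along which all $x_v$ and all $x_u-x_v$ converge in $\CC\cup\{\infty\}$.
\begin{enumerate}[(a)]
\item If $uv\in E$ and $x_u-x_v\to0$, then $x_u,x_v\to0$.
\item Every connected component $U$ of $\{v:x_v\to0\}$ satisfies $2e(U)+\sum_{v\in U}c_v=0$.
If each $c_v$ with $v\in U$ is positive or equal to $-1$, then $U$ is a single edge $uv$ and $c_u=c_v=-1$.
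\item Every connected component $U$ of $\{v:x_v\to\infty\}$ satisfies $\sum_{v\in U}b_v=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that $x_v\not\to0$, and let $U=\{w:x_w-x_v\to0\}$.
Multiply equation $w$ by $x_w-x_v$ and sum over $U$.
Each edge inside $U$ contributes $2$, and all other terms tend to zero.
So $e(U)=0$, a contradiction.

(b) Multiplying equation $v$ by $x_v$ and summing over $U$ gives the identity in the same way.
Under the extra hypothesis $|U|=1$ is impossible.
Also $2e(U)+\sum_Uc_v\geq2(|U|-1)-|U|$, with equality only if all $c_v=-1$.

(c) Sum the equations over $U$.
The edges inside $U$ cancel, and the other terms on the left tend to zero.
\end{proof}

\subsection{The degree formula}

The main case of the next theorem is $I=\emptyset$.
The case $|I|=2$ will be used in Lemma~\ref{lem: correlation}.

\begin{theorem}
\label{thm: degree}
Let $G$ be triangle-free, let $B\subseteq V$, and let $I\subseteq B$ be an independent set.
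Put $c_v=-1$ for $v\notin B$, fix real numbers $c_v>0$ for $v\in B\setminus I$, and put $b_v=0$ for $v\in I$.
For generic values of the remaining parameters $(c_v)_{v\in I}$ and $(b_v)_{v\notin I}$, the system \eqref{eqn: system} has exactly
$$
\sum_{J\subseteq I}(-1)^{|J|}M_B(G-J)
$$
solutions, all nondegenerate.
In particular, there are $M_B(G)$ solutions when $I=\emptyset$, and \eqref{eqn: intro} has $M(G)$ solutions for generic $b$.
\end{theorem}

\begin{proof}
The solutions form a fiber of the map $\Omega_G\to\CC^V$ with coordinates $-x_v\psi_v$ for $v\in I$ and $\psi_v+c_v/x_v$ for $v\notin I$.
So for generic parameters they are nondegenerate, and their number is a constant.
We find this constant by induction on $p$, the case $p=0$ being trivial.

\emph{Reduced systems.}
Let $N\subseteq V\setminus B$ be matched and let $J\subseteq I$.
Let $\Sigma_{N,J}$ be the system \eqref{eqn: system} on $G-N-J$ with the same $b$, and with each $c_w$ increased by twice the number of neighbors of $w$ in $N$.
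It has the form in the theorem, with $(B\cup\partial N)\setminus J$ and $I\setminus J$ in place of $B$ and $I$.
Let $n_{N,J}$ be its generic number of solutions.
We will show that
\begin{equation}
\label{eqn: conservation}
a(G)=\sum_{N,J}n_{N,J}.
\end{equation}
The values asserted by the theorem satisfy the same identity, since by \eqref{eqn: recursion}
$$
\sum_N\sum_{J\subseteq I}\ \sum_{J'\subseteq I\setminus J}(-1)^{|J'|}M_{B\cup\partial N}(G-N-J-J')
=\sum_NM_{B\cup\partial N}(G-N)=a(G).
$$
All terms of \eqref{eqn: conservation} except $n_{\emptyset,\emptyset}$ are known by induction, so the theorem will follow.

\emph{Charts.}
Fix $N$ and $J$.
For each edge $uv$ in $N$, introduce coordinates $t,z$ by $x_u=t(z+1)$ and $x_v=t(z-1)$.
For $v\in J$ put $y_v=1/x_v$.
Keep the other coordinates.
A solution of $\Sigma_{N,J}$, extended by setting every $t$, $z$ and $y_v$ to zero, will be called a \emph{limit point}.

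For arbitrary parameters, the equations of an edge $uv$ in $N$, multiplied by $x_u$ and $x_v$, become
\begin{equation}
\label{eqn: chart N}
c_u+1+z+t(z+1)g_u=0,\qquad c_v+1-z+t(z-1)g_v=0,
\end{equation}
where $g_u=-b_u+\sum_{w\sim u,\,w\neq v}2/(x_u-x_w)$, and $g_v$ is defined symmetrically.
The equation of $v\in J$ becomes
\begin{equation}
\label{eqn: chart J}
y_v\Big(c_v+\sum_{w\sim v}\frac2{1-y_vx_w}\Big)=b_v.
\end{equation}
These equations and the remaining ones are holomorphic near a limit point.
For parameters as in the theorem, the limit point solves them all, because the remaining equations restrict to $\Sigma_{N,J}$.
The Jacobian there is block triangular.
Its diagonal blocks are
$$
\begin{pmatrix}1&g_u\\-1&-g_v\end{pmatrix}\ \text{ for each edge $uv$ in $N$},\qquad
c_v+2\deg v\ \text{ for each }v\in J,
$$
and the Jacobian of $\Sigma_{N,J}$.

Choose the free parameters to be generic for every $\Sigma_{N,J}$, and such that
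\begin{enumerate}[(i)]
\item $\sum_Ub_v\neq0$ whenever $U\not\subseteq I$;
\item $\sum_Uc_v$ is not an integer whenever $U$ meets $I$;
\item $g_u\neq g_v$ for every edge $uv$ in $N$, at every limit point.
\end{enumerate}
Condition (iii) can be met because $\Sigma_{N,J}$ has finitely many solutions and does not involve the free parameter $b_u$.
Now every limit point is nondegenerate in its chart.

\emph{Counting.}
Approach the chosen $(c,b)$ by a sequence of parameters for which Lemma~\ref{lem: generic} holds, all $b_v\neq0$, and all $c_u+c_v\neq-2$.
By the implicit function theorem, there is eventually exactly one solution near each limit point.
It has $t\neq0$, as one sees by adding the equations \eqref{eqn: chart N}, and $y_v\neq0$ by \eqref{eqn: chart J}.
So it lies in $\Omega_G$.
Different limit points give different solutions, since their images in $(\CC\cup\{\infty\})^V$ differ.

Conversely, take any sequence of solutions, and pass to a subsequence as in Lemma~\ref{lem: limits}.
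Let $N=\{v:x_v\to0\}$ and $J=\{v:x_v\to\infty\}$.
By part (b) of that lemma and (ii), $N$ is a matched subset of $V\setminus B$.
By part (c) and (i), $J\subseteq I$.
By part (a), the other coordinates converge to a point of $\Omega_{G-N-J}$, which then solves $\Sigma_{N,J}$.
For each edge $uv$ in $N$ we have $t\to0$ and $z=-(c_u+1)-x_ug_u\to0$.
So the subsequence converges to a limit point in its chart.
Eventually, then, there are no solutions besides those already found, and \eqref{eqn: conservation} holds.
\end{proof}

\begin{example}
For a single edge, \eqref{eqn: intro} reads
$$
\frac{x_1+x_2}{x_1(x_1-x_2)}=b_1,\qquad\frac{x_1+x_2}{x_2(x_2-x_1)}=b_2.
$$
This forces $b_1x_1+b_2x_2=0$, and substitution leaves one solution, although there are two DAGs.
For paths, Theorem~\ref{thm: degree} and \cite[Theorem 2.1]{RSU18} show that the polar degrees are the Fibonacci numbers.
\end{example}

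\section{Log-Concavity of the Number of MECs}
\label{sec: hodge}

\subsection{Intersection indices}

We recall the results we need from \cite[Sections 4 and 5]{KK10}.
Let $\Omega$ be a smooth irreducible complex variety of dimension $p$.
Let $L_1,\dots,L_p$ be finite-dimensional spaces of regular functions on $\Omega$, each without a common zero.
For generic $f_i\in L_i$, the system $f_1=\dots=f_p=0$ has a constant number $[L_1,\dots,L_p]$ of solutions, all nondegenerate.
Write $LL'$ for the span of the products of elements of $L$ and $L'$, and write $k*L$ for $L$ listed $k$ times.
\begin{enumerate}[({K}1)]
\item The index is symmetric, is unchanged on passing to a dense Zariski open subset, and satisfies $[LL',\dots]=[L,\dots]+[L',\dots]$.
\item Every system with $f_i\in L_i$ has at most $[L_1,\dots,L_p]$ nondegenerate solutions.
In particular, the index is monotone under inclusion.
\item The index is unchanged if we adjoin to $L_i$ a function $f$ that is \emph{integral} over it, meaning that $f^d+a_1f^{d-1}+\dots+a_d=0$ with $a_j\in L_i^j$.
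\item (Hodge index inequality.)
$[L,L',L_3,\dots,L_p]^2\geq[L,L,L_3,\dots,L_p]\,[L',L',L_3,\dots,L_p]$.
\end{enumerate}

Let $\phi^B_v=\psi_v+1/x_v$ for $v\in B$ and $\phi^B_v=\psi_v-1/x_v$ for $v\notin B$.
On $\Omega_G$, let $L_B$ be the span of $1$, of all $\phi^B_v$, and of the functions $1/x_v$ with $v\in B$.
Note that $L_B\subseteq L_{B'}$ when $B\subseteq B'$.

\begin{lemma}
\label{lem: mixed}
For $0\leq k\leq p$ and nodes $v_1,\dots,v_k$, not necessarily distinct,
$$
[L_{B\cup\{v_1\}},\dots,L_{B\cup\{v_k\}},(p-k)*L_B]=M_{B\cup\{v_1,\dots,v_k\}}(G).
$$
\end{lemma}

\begin{proof}
First let $k=0$, and let $L$ be the span of $1$ and the $\phi^B_v$.
A generic system from $L$ is equivalent to $\phi^B(x)=b$ with $b$ generic.
So $[p*L]=M_B(G)$ by Theorem~\ref{thm: degree}.
By (K3) it suffices to show that $1/x_v$ is integral over $L$ for $v\in B$.

We claim that $|1/x_v|\leq C\|\phi^B(x)\|$ on $\Omega_G$ for some $C$.
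Otherwise, as both sides are homogeneous of degree $-1$, there is a sequence with $x_v\to0$ and $\phi^B(x)$ bounded.
A subsequence then contradicts Lemma~\ref{lem: limits}(b), since $c_v=1$.
Now the $j$th elementary symmetric function of the values of $1/x_v$ on the fiber $\phi^B(x)=b$ is a rational function of $b$ that is $O(\|b\|^j)$.
It is therefore a polynomial of degree at most $j$.
This gives the required equation for $1/x_v$.

In general put $B'=B\cup\{v_1,\dots,v_k\}$.
By monotonicity the index is at most $[p*L_{B'}]=M_{B'}(G)$.
On the other hand, $\phi^{B'}_v-b_v$ lies in $L_{B\cup\{v\}}$ for every $v$, and it lies in $L_B$ unless $v$ is one of the $v_i$.
So the system $\phi^{B'}(x)=b$ can be drawn from the listed spaces.
Theorem~\ref{thm: degree} and (K2) give the reverse inequality.
\end{proof}

\subsection{Interventions and deletions}

\begin{theorem}
\label{thm: log-concavity}
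Let $G$ be triangle-free and $B\subseteq V$.
Let $v_1,v_2,\dots$ be drawn independently from any probability distribution on $V$, and let $\mu_k$ be the expected value of $M_{B\cup\{v_1,\dots,v_k\}}(G)$.
Then
$$
\mu_k^2\geq\mu_{k-1}\,\mu_{k+1}\qquad\text{for all }k\geq1.
$$
\end{theorem}

\begin{proof}
Isolated nodes do not affect the counts, so we may assume that $p>k$.
By continuity we may assume that $v$ has probability $n_v/n$ with $n_v$ an integer.
Let $L=\prod_vL_{B\cup\{v\}}^{n_v}$.
By (K1) and Lemma~\ref{lem: mixed}, we have $[j*L,(p-j)*L_B]=n^j\mu_j$.
Now apply (K4).
\end{proof}

To control class sizes we also need a version of the case $k=1$ in which nodes are deleted.

\begin{lemma}
\label{lem: correlation}
Let $v_1,\dots,v_K$ be distinct nodes and put $Z=M_B(G)$.
Suppose that either
\begin{enumerate}[(a)]
\item $Z_i=M_{B\cup\{v_i\}}(G)$ and $Z_{ij}=M_{B\cup\{v_i,v_j\}}(G)$; or
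\item the $v_i$ form an independent subset of $B$, $Z_i=M_B(G-v_i)$ and $Z_{ij}=M_B(G-v_i-v_j)$.
\end{enumerate}
Then for all $\lambda_1,\dots,\lambda_K\geq0$,
$$
\sum_{i\neq j}\lambda_i\lambda_j(ZZ_{ij}-Z_iZ_j)\leq\sum_i\lambda_i^2\max(Z,Z_i)^2.
$$
\end{lemma}

\begin{proof}
In case (a), the inequality $\mu_0\mu_2\leq\mu_1^2$ gives $Z\sum_{i\neq j}\lambda_i\lambda_jZ_{ij}\leq(\sum_i\lambda_iZ_i)^2$, which suffices.

In case (b) we may assume that $K\geq2$ and, by scaling and continuity, that the $\lambda_i$ are integers.
Let $W_i\subseteq L_B$ be spanned by $\psi_{v_i}$ and $1/x_{v_i}$.
Apply Theorem~\ref{thm: degree} with $I=\{v_i,v_j\}$ and $c=1$ on $B\setminus I$.
By (K2),
\begin{equation}
\label{eqn: lower}
[W_i,W_j,(p-2)*L_B]\geq Z-Z_i-Z_j+Z_{ij}\qquad(i\neq j).
\end{equation}

Next enlarge $\Omega_G$ to the smooth variety obtained by adding the divisor $\{x_{v_i}=\infty\}\times\Omega_{G-v_i}$.
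The functions in $L_B$ remain regular, and their restrictions to the divisor form the corresponding space for $G-v_i$.
A generic element of $W_i$ vanishes to order exactly one along the divisor.
So a generic system from $W_i$ and $(p-1)*L_B$ has $Z_i$ nondegenerate solutions on the divisor, by Lemma~\ref{lem: mixed}, in addition to those in $\Omega_G$.
By (K1) and (K2) it has at most $[p*L_B]=Z$ in all.
Thus
\begin{equation}
\label{eqn: upper}
[W_i,(p-1)*L_B]\leq Z-Z_i.
\end{equation}

Apply (K4) to $\prod_iW_i^{\lambda_i}$ and $L_B$, and discard the nonnegative diagonal terms.
With \eqref{eqn: lower} and \eqref{eqn: upper} this gives
$$
Z\sum_{i\neq j}\lambda_i\lambda_j(Z-Z_i-Z_j+Z_{ij})\leq\Big(\sum_i\lambda_i(Z-Z_i)\Big)^2.
$$
Equivalently, $\sum_{i\neq j}\lambda_i\lambda_j(ZZ_{ij}-Z_iZ_j)\leq\sum_i\lambda_i^2(Z-Z_i)^2$, which implies the claim.
\end{proof}

\section{Bounding the Fluctuations of a Random MEC}
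\label{sec: fluctuations}

In this section $\cC$ is a uniformly random MEC on $G$, and $Y$ is its number of undirected edges.

\subsection{The number of undirected edges}

\begin{theorem}
\label{thm: variance}
On every triangle-free skeleton with $p$ nodes, $\Var Y\leq8p$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm: log-concavity} with $B=\emptyset$ and the uniform distribution on $V$.
By \eqref{eqn: splitting}, intervening on $v$ splits $\cC$ into $1+\delta_v$ classes.
So $p\mu_1/\mu_0=\EE(p+2Y)$.

Intervening on $\{u,v\}$ splits $\cC$ into $(1+\delta_u)(1+\delta_v)$ classes if $u$ and $v$ lie in different chain components.
If they lie in the same one, the number is smaller by $\delta_u\delta_v+\mathbf 1_{u\sim v}$ when $u\neq v$, and by $\delta_v^2+\delta_v$ when $u=v$.
Over the ordered pairs in a component with $e$ edges, these corrections add up to $4e^2+4e$.
Hence
$$
p^2\mu_2/\mu_0=\EE(p+2Y)^2-4\,\EE\sum_\tau|\tau|(|\tau|-1).
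$$
The inequality $\mu_0\mu_2\leq\mu_1^2$ now reads
\begin{equation}
\label{eqn: variance}
\Var Y\leq\EE\sum_\tau|\tau|(|\tau|-1)=\sum_{v\in V}\EE\big(|\tau(v)|-1\big),
\end{equation}
and Lemma~\ref{lem: mean component} completes the proof.
\end{proof}

The order is optimal: on a disjoint union of three-node paths, $\Var Y=p/3$.

\subsection{The size of a typical MEC}

The size of $\cC$ depends on the shapes of its chain components, which a single application of the Hodge inequality does not see.
By Lemma~\ref{lem: restriction}, the probability of a given shape is computed by a sequence of interventions and deletions.
We apply Lemma~\ref{lem: correlation} once for each step of this sequence, at many distant places simultaneously.
The passage from pairwise to joint decorrelation in Step 3 is in the spirit of \cite{BC16}.

\begin{theorem}
\label{thm: concentration}
There is a sequence $\varepsilon_p\to0$ such that, on every triangle-free skeleton with $p$ nodes,
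$$
\Var\big(\log|\cC|\big)\leq\varepsilon_p\,p^2.
$$
The same bound holds for $\Lambda=\sum_\tau h(\tau)$, summed over the chain components with at least two nodes, for every function $h$ with $0\leq h(\tau)\leq|\tau|$.
\end{theorem}

\begin{proof}
The first claim is the case $h(\tau)=\log|\tau|$.
It suffices to show that $\Var\Lambda=o(p^2)$ along any sequence of pairs $(G,h)$ with $p\to\infty$.

\emph{Step 1: truncation.}
Fix integers $n$ and $D$, and call a node \emph{low} if its degree is at most $D$.
Let $F$ be the forest of undirected edges with both ends low.
Let $\Lambda'$ be the sum of $h$ over the components of $F$ with between $2$ and $n$ nodes.
A chain component contributes differently to $\Lambda$ and $\Lambda'$ only if it has more than $n$ nodes or contains a node counted by $H_D$.
The difference is then at most its size.
By Lemmas~\ref{lem: mean component} and~\ref{lem: estimates}(d),
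$$
\EE(\Lambda-\Lambda')^2\leq p\,\EE|\Lambda-\Lambda'|
\leq p^2\Big(\frac9n+\frac{6n}{\log(D+1)}+\frac np\Big).
$$
Taking first $n$ and then $D$ large, we see that it suffices to prove $\Var\Lambda'=o(p^2)$ for fixed $n$ and $D$.
All constants below may depend on $n$ and $D$.

Let $\cU$ be the family of sets of at most $n(D+1)$ low nodes that induce trees.
Then $|\cU|=O(p)$.
Let $\xi_U$ indicate that $U$ is contained in a source tree.
For $U\in\cU$ with $2\leq|U|\leq n$, the indicator that $U$ is a component of $F$ equals $\sum_R(-1)^{|R|}\xi_{U\cup R}$, where $R$ ranges over the sets of low nodes in $\partial U$.
So $\Lambda'$ is a linear combination of the $\xi_U$, $U\in\cU$, with bounded coefficients.
If $|\cU|<p^{3/4}$, its variance is $O(p^{3/2})$, so assume that $|\cU|\geq p^{3/4}$.

Let $U_1,U_2,\dots$ be independent uniform members of $\cU$, independent of $\cC$.
The symbols $\EE$, $\Var$ and $\Cov$ still refer to $\cC$ alone, and $\avg$ denotes the mean over these sets.
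From now on $o(1)$ denotes a bounded function of finitely many $U_i$ that tends to zero in probability.
It remains to prove that
\begin{equation}
\label{eqn: goal}
\Cov(\xi_{U_1},\xi_{U_2})=o(1).
\end{equation}

\emph{Step 2: counts as expectations.}
For $A\subseteq V$, consider the DAGs in which no arrow leaves $A$ and the arrows inside $A$ point toward the larger label.
Let $T_A$ be the event that $\cC$ contains such a DAG.
All these DAGs have the same immoralities meeting $A$, and $T_A$ holds exactly when these are the immoralities of $\cC$ meeting $A$.
Indeed, in that case reorienting the edges at $A$ in any member of $\cC$ preserves its immoralities.
It follows that $T_{A\cup A'}=T_A\cap T_{A'}$ when $A$ and $A'$ are disjoint and nonadjacent.

Deleting $A$ is a bijection from the classes in $T_A$ to the MECs on $G-A$, and it replaces each source tree $\tau$ by $\tau\setminus A$.
So by \eqref{eqn: splitting} the random variable
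$$
X(A,B)=\mathbf 1_{T_A}\prod_\tau\big(1+e_{\tau\setminus A}(B)\big)
\qquad\text{has mean}\qquad
\frac{M_B(G-A)}{M(G)}.
$$
Since $X(A,B)\leq\prod_{v\in B}(1+\delta_v)$, Lemma~\ref{lem: estimates}(a) bounds each of its moments in terms of $|B|$.
If $A$ is a bounded set of low nodes, then its mean is bounded away from zero by Lemma~\ref{lem: estimates}(b).

Call a node a \emph{hub} if it has more than $\sqrt p$ low neighbors.
For large $p$, no low node is a hub.
For $U\in\cU$ let $U^+$ be $U\cup\partial U$ with the hubs removed, so that $|U^+|\leq s:=n(D+1)^2$.
Each node lies in $U^+$ for only $O(\sqrt p)$ sets $U$.
Fix $K$.
By Lemma~\ref{lem: mean component}, with probability $1-O_K(p^{-1/4})$ over both $\cC$ and the $U_i$, no chain component meets two of $U_1^+,\dots,U_K^+$.
In that event the $U_i^+$ are disjoint, the $U_i$ are pairwise nonadjacent, and
$X(\bigcup A_i,\bigcup B_i)=\prod_iX(A_i,B_i)$ for all $A_i\subseteq U_i$ and $B_i\subseteq U_i^+$.
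By the moment bounds and the Cauchy--Schwarz inequality,
\begin{equation}
\label{eqn: factorization}
\frac{M_{\bigcup B_i}(G-\bigcup A_i)}{M(G)}=\EE\prod_{i=1}^KX(A_i,B_i)+o(1).
\end{equation}

By Lemma~\ref{lem: restriction}, $\EE\xi_U=\EE X(U,U\cup\partial U)$.
This last variable differs from $X(U,U^+)$ only if a hub in $\partial U$ lies in a source tree, which has probability $O(1/p)$ by Lemma~\ref{lem: estimates}(c).
So $\EE\xi_{U_i}=\EE X(U_i,U_i^+)+o(1)$.
The same argument applies to $U_1\cup U_2$, since the two sets are unlikely to be adjacent or to meet a common chain component.
With \eqref{eqn: factorization} we obtain
\begin{equation}
\label{eqn: transfer}
\Cov(\xi_{U_1},\xi_{U_2})=\Cov\big(X(U_1,U_1^+),X(U_2,U_2^+)\big)+o(1).
\end{equation}

\emph{Step 3: induction on the operations.}
For each $U\in\cU$, fix a way to pass from $(A,B)=(\emptyset,\emptyset)$ to $(U,U^+)$ in $2s$ steps.
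Each of the first $s$ steps adds at most one node to $B$, and each of the last $s$ adds at most one node to $A$.
Let $X_\ell(U)$ be the value of $X(A,B)$ after $\ell$ steps, and put
$$
\gamma_\ell=\avg_{U_1,U_2}\Cov\big(X_\ell(U_1),X_\ell(U_2)\big)^2.
$$
We prove by induction that $\gamma_\ell\to0$.
For $\ell=2s$, this and \eqref{eqn: transfer} give \eqref{eqn: goal}.
Since $X_0=1$, we have $\gamma_0=0$.

Assume that $\gamma_\ell\to0$.
For any function $\Xi$ of $\cC$, let $\alpha_U=\Cov(X_\ell(U),\Xi)$ and $\sigma=\avg_U\alpha_U^2$.
Two applications of the Cauchy--Schwarz inequality give
$$
\sigma^2=\Cov\Big(\avg_U\alpha_UX_\ell(U),\,\Xi\Big)^2\leq\sigma\sqrt{\gamma_\ell}\,\Var\Xi,
$$
so $\sigma\leq\sqrt{\gamma_\ell}\,\Var\Xi$.
Consequently, if $\Xi$ has bounded variance and depends only on $\cC$ and the $U_j$ with $j\neq i$, then
\begin{equation}
\label{eqn: decoupling}
\EE\big(X_\ell(U_i)\,\Xi\big)=\EE X_\ell(U_i)\cdot\EE\,\Xi+o(1).
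\end{equation}

Fix $K\geq2$.
For $i\leq K$ put $m_i=\EE X_\ell(U_i)$ and $X_i'=X_{\ell+1}(U_i)$, and let $m=\prod_im_i$.
Let $Z$ be the left side of \eqref{eqn: factorization} when $\ell$ steps have been performed for every $U_i$.
Define $Z_i$ by performing one more step for $U_i$, and $Z_{ij}$ by performing one more step for both $U_i$ and $U_j$.
By \eqref{eqn: factorization} and repeated use of \eqref{eqn: decoupling},
$$
Z=m+o(1),\qquad
Z_i=\frac m{m_i}\,\EE X_i'+o(1),\qquad
Z_{ij}=\frac m{m_im_j}\,\EE(X_i'X_j')+o(1).
$$

When the $U_i^+$ are disjoint, these numbers satisfy the inequality of Lemma~\ref{lem: correlation}.
For $\ell<s$ this is case (a).
For $\ell\geq s$ it is case (b) in the graph $G-\bigcup A_i$.
An index whose step does nothing contributes zero to the left side.
Use the weights $\lambda_im_i$ in that inequality, and divide by $m^2$, which is bounded away from zero for fixed $K$.
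We get
$$
\sum_{i\neq j}\lambda_i\lambda_j\Cov(X_i',X_j')
\leq\sum_i\lambda_i^2\big(\max(m_i,\EE X_i')^2+o(1)\big)
$$
simultaneously for all $\lambda\geq0$.
Adding the diagonal terms yields $\Var(\sum_i\lambda_iX_i')\leq(C+o(1))\|\lambda\|^2$, where \emph{$C$ does not depend on $K$}.

Splitting an arbitrary $\lambda$ into its positive and negative parts shows that the covariance matrix of $X_1',\dots,X_K'$ has all eigenvalues in $[0,2C+o(1)]$.
So the squares of its entries sum to at most $4C^2K+o(1)$.
Averaging over the $U_i$ gives
$$
K(K-1)\limsup_{p\to\infty}\gamma_{\ell+1}\leq4C^2K.
$$
Since $K$ was arbitrary, $\gamma_{\ell+1}\to0$.
\end{proof}

By Chebyshev's inequality, all but a fraction $\varepsilon_p^{1/3}$ of the MECs on $G$ have $\log|\cC|$ within $\varepsilon_p^{1/3}p$ of its mean.
For bounded degrees this error is of smaller order than the mean.

\begin{corollary}
\label{cor: bounded degree}
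Along any sequence of triangle-free skeleta with $p\to\infty$, bounded degrees and no isolated nodes, $\EE\log|\cC|=\Theta(p)$ and $\log|\cC|/\EE\log|\cC|\to1$ in probability.
\end{corollary}

\begin{proof}
By Lemmas~\ref{lem: restriction} and~\ref{lem: estimates}(b), each edge is undirected with probability at least some $\eta>0$.
Lemma~\ref{lem: mean component} then gives $\PP(2\leq|\tau(v)|\leq18/\eta)\geq\eta/2$ for every $v$.
As $\log|\cC|=\sum_v\log|\tau(v)|/|\tau(v)|$, the mean is $\Theta(p)$.
Now apply Theorem~\ref{thm: concentration}.
\end{proof}

\section{Beyond Triangle-Free Graphs}
\label{sec: beyond}

We finish by showing that, once triangles are allowed, a sparse skeleton can carry two large families of MECs whose sizes have different exponents.

\begin{theorem}
\label{thm: counterexample}
There are chordal graphs $G_n$ of treewidth three with $p=\Theta(n)$ nodes on which $Y$ and $\log|\cC|$ both have variance $\Omega(p^2)$.
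For large $n$, the conclusion of Theorem~\ref{thm: log-concavity} also fails for $G_n$ and a set $B$ of three nodes.
\end{theorem}

\begin{proof}
Start with a triangle $B=\{1,2,3\}$, and attach $n$ leaves to each of its nodes.
For $P\subset B$ and $q\in B\setminus P$, a \emph{gadget} of type $(P,q)$ is a new edge $uv$, with $v$ joined to $P$ and $u$ joined to $P\cup\{q\}$.
Add $n$ gadgets of type $(\{1\},2)$ and $n'=\lfloor\rho n\rfloor$ gadgets of type $(\{2,3\},1)$, where
$$
\rho=\frac{\log(8/7)}{\log(15/14)}.
$$
The resulting graph $G_n$ is chordal, and its largest cliques have four nodes.

We first count $B$-classes.
Fix the linear order on $B$ induced by the DAG.
The leaves and gadgets can then be oriented independently.
A gadget has $(|P|+2)^2$ acyclic orientations.
Its only edge avoiding $B$ is $uv$, and the only induced three-node path containing this edge is $q,u,v$.
So $uv$ can be reversed within the $B$-class exactly when $u\to q$ and the nodes $u,v$ have the same parents in $P$.
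Let $r$ be the rank of $q$ in the order on $P\cup\{q\}$.
Then the gadget has $(|P|+2)^2-r$ classes.
Of these, $r$ have size two and the others have size one.
Omitting the common factor $8^n$ from the leaves, we obtain the following table.
$$
\begin{array}{l|c|c}
\text{order on }B&\text{number of $B$-classes}&\text{mean of }Y\\\hline
123\text{ or }132&2\cdot7^n15^{n'}&2n/7+n'/15\\
213&8^n14^{n'}&n/8+n'/7\\
312&7^n14^{n'}&2n/7+n'/7\\
231\text{ or }321&2\cdot8^n13^{n'}&n/8+3n'/13
\end{array}
$$
By the choice of $\rho$, the first two counts are within a bounded factor of each other, and the last two are negligible.
Within each row, $Y$ is a sum of independent indicators.
The first two means differ by $(9/56-8\rho/105)n+O(1)$, and the coefficient is nonzero because $\rho$ is irrational.
So for a uniform $B$-class, $Y/n$ is close to each of two distinct constants with probability bounded away from zero.
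Moreover, the class has size $2^Y$.

In all but a fraction $o(1)$ of the $B$-classes, at least two leaves point into each node of $B$.
The immoralities then determine all arrows at $B$, so such a $B$-class is an entire MEC.
Since $M(G_n)\leq M_B(G_n)$, these classes also make up all but a fraction $o(1)$ of the MECs.
This proves the first claim.

Finally, the undirected edges of a $B$-class on $G_n$ are disjoint and can be reversed independently, so \eqref{eqn: splitting} holds with these edges as the trees $\tau$.
If $\mu_0\mu_2\leq\mu_1^2$ held for this $B$ and the uniform distribution, the derivation of \eqref{eqn: variance} would give $\Var Y\leq p$ for a uniform $B$-class.
This is false for large $n$.
\end{proof}

\begin{remark}
The proof of Theorem~\ref{thm: concentration} gives no useful rate for $\varepsilon_p$.
We do not know whether $\Var(\log|\cC|)=O(p)$ on all triangle-free skeleta, as Theorem~\ref{thm: variance} suggests, or whether $Y$ and $\log|\cC|$ satisfy central limit theorems.
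\end{remark}

\end{document}
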